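\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\KL}{\operatorname{KL}}
\newcommand{\KLinf}{\operatorname{KL_{inf}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bnu}{\boldsymbol{\nu}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Regret Tail Bound for\\ Optimal Bandit Algorithms with Generic Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the regret tail of the $\KLinf$-UCB algorithm for stochastic multi-armed bandits. \citet{PA26} showed that, over a broad nonparametric class of rewards, the number $N_i(T)$ of pulls of the $i$-th best arm has tail exponent at most $-(i-1)$.

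We prove their theorem, under the same hypotheses, by examining a single round of the algorithm. The proof is half a page long and cites no other result. It yields the stronger finite-time bound $\PP(N_i(T)>x)\le x^{-(i-1)}$ for every $x\ge C\log T$. The same argument, with Doob's inequality in place of Sanov's theorem and a direct lower bound, also gives their exact exponent for finitely supported rewards and extends it to all bounded rewards.
\end{abstract}

\section{Introduction}
In a multi-armed bandit problem, a learner repeatedly samples one of $K$ unknown reward distributions and tries to collect as much reward as possible. Its regret is determined by how often it samples the inferior arms. The smallest achievable growth rate of the \emph{expected} regret was identified by \citet{LR85} and \citet{BK96}. Upper confidence bound (UCB) algorithms built on the Kullback--Leibler divergence attain this rate for exponential families, for bounded rewards and for heavy-tailed rewards \citep{CGMMS13,AJK21}.

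A small expectation leaves room for occasional very costly runs. \citet{FG24} showed that optimality in expectation forces a lower bound on the probability of such runs, typically a polynomial one, and that KL-UCB attains this bound in exponential families. \citet{PA26} took the upper bound beyond parametric models. Their main result, Theorem~4.5 of their paper, gives the exponent $-(i-1)$ for the pulls of the $i$-th best arm under two concentration assumptions on the reward class.

Their proof works at the deviation level $\log^{1+\gamma}T$. It cuts the time axis at a power of that level and compares three error terms on a logarithmic scale, first for two arms and then for $K$ arms. It ends with a transfer lemma of \citet{FG24}. This suggests the following question:
\begin{quote}
\emph{Can the regret tail be read off from the two assumptions directly, at all deviation levels at once?}
\end{quote}
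We show that it can. Our contributions are as follows.
\begin{itemize}
\item We prove the main theorem of \citet{PA26} from one inclusion of events (Theorem~\ref{thm:main}). The two-arm case, the cut of the time axis, the comparison of logarithms and the transfer lemma are all dispensed with. The conclusion holds in finite time and at every deviation level above $C\log T$.
\item From the same inclusion and a matching lower bound, we obtain the exact tail exponent for bounded rewards (Theorem~\ref{thm:bounded}). For finite supports this gives a short proof of their Theorem~5.1. For general bounded supports it closes a gap that they leave open. Theorem~\ref{thm:main} does not depend on this part.
\end{itemize}

\noindent\textbf{Organization:} Sections~\ref{sec:prelim} and~\ref{sec:alg} fix the model and the algorithm. Section~\ref{sec:tail} states the general bound and compares the two proofs, and Section~\ref{sec:bounded} treats bounded rewards. Complete proofs are in Appendix~\ref{app:proofs}. Appendix~\ref{app:lit} discusses earlier work and the origin of the ideas we use.

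\section{Preliminaries}\label{sec:prelim}
We keep the setting and the assumptions of \citet{PA26}.

\subsection{Multi-arm Bandit Setup}
Let $\cL$ be a class of distributions on $\mathbb R$ with finite means, and write $m(\eta)$ for the mean of $\eta$. An instance is a vector $\bnu=(\nu_1,\dots,\nu_K)\in\cL^K$ with $K\ge2$, and $\mu_a=m(\nu_a)$. As in their paper, the instance under study is labelled so that $\mu_1>\dots>\mu_K$.

We use the standard reward-stack construction \citep[Chapter~4]{LS20}. The variables $X_{a,s}\sim\nu_a$, for $a\le K$ and $s\ge1$, are independent, and the $s$-th pull of arm $a$ returns $X_{a,s}$. Let $\hat\nu_{a,n}$ be the empirical distribution of $X_{a,1},\dots,X_{a,n}$, and let $N_a(t)$ count the pulls of arm $a$ in the first $t$ rounds. For a distribution $\eta$ and a level $y\in\mathbb R$, set
\[
\KLinf(\eta,y)=\inf\{\KL(\eta,\eta'):\eta'\in\cL,\ m(\eta')\ge y\}.
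\]

\begin{definition}\label{def:opt}
An algorithm is \emph{$\cL^K$-optimal} if, on every instance in $\cL^K$, each suboptimal arm $a$ satisfies $\EE[N_a(T)]/\log T\to1/\KLinf(\nu_a,\max_b\mu_b)$. The denominator is understood to be nonzero.
\end{definition}

\subsection{Distribution Class $\cL$}
The following are Assumptions~2.3 and~2.4 of \citet{PA26}. In both, $\nu$ is any member of $\cL$ and $\hat\nu_n$ is the empirical distribution of the first $n$ terms of an i.i.d.\ sequence with law $\nu$.

\begin{assumption}\label{ass:1}
For some $g(n)=C_1\log(1+n)+C_2$ with $C_1,C_2>0$, and every $u>0$,
\[
\PP\bigl(\exists n\ge1:\ n\KLinf(\hat\nu_n,m(\nu))-g(n)\ge u\bigr)\le e^{-u}.
\]
\end{assumption}

\begin{assumption}\label{ass:2}
For $y>m(\nu)$ there are $d_0,c_\nu>0$ such that, for $0<d<d_0$ and $n\ge1$,
\[
\PP\bigl(\KLinf(\hat\nu_n,y)\le\KLinf(\nu,y)-d\bigr)\le e^{-nc_\nu d^2}.
\]
\end{assumption}

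\begin{remark}\label{rem:level}
If an $\cL^K$-optimal algorithm exists, then for each $i\ge2$,
\begin{equation}\label{eq:level}
\KLinf(\nu_i,\theta)>0\quad\text{for some }\theta\in(\mu_i,\mu_{i-1}).
\end{equation}
Indeed, Definition~\ref{def:opt} on the instance $(\eta,\nu_i,\dots,\nu_i)$ gives $\KLinf(\nu_i,m(\eta))>0$ for every $\eta\in\cL$ with $m(\eta)>\mu_i$. If some such $\eta$ has $m(\eta)<\mu_{i-1}$, take $\theta=m(\eta)$. Otherwise $\KLinf(\nu_i,\theta)=\KLinf(\nu_i,\mu_{i-1})>0$ throughout the interval.

We use optimality only through \eqref{eq:level}, which the original proof takes for granted. Some such positivity is necessary. For the class of all integrable laws, $\KLinf\equiv0$ and both assumptions hold, but the indices defined below are all infinite.
\end{remark}

\section{Generalized $\KLinf$-UCB Algorithm}\label{sec:alg}
The algorithm begins with one pull of each arm. After $t\ge K$ rounds, it pulls an arm maximizing
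\[
U_a(t)=\sup\bigl\{m(\eta):\eta\in\cL,\ N_a(t)\KL(\hat\nu_{a,N_a(t)},\eta)\le h(t)+g(N_a(t))\bigr\},
\]
where $\sup\emptyset=-\infty$ and ties are broken arbitrarily. Unless we say otherwise, $g$ is the function in Assumption~\ref{ass:1} and $h(t)=\log t+2\log\log t$, as in \citet{PA26}. Writing $r=N_a(t)$, the definition gives, for every $y$,
\begin{align}
U_a(t)>y&\ \Longrightarrow\ r\KLinf(\hat\nu_{a,r},y)\le h(t)+g(r),\label{eq:high}\\
U_a(t)<y&\ \Longrightarrow\ r\KLinf(\hat\nu_{a,r},y)\ge h(t)+g(r).\label{eq:low}
\end{align}
We need nothing else about the index. Both implications also hold for its other usual form, $\sup\{y:r\KLinf(\hat\nu_{a,r},y)\le h(t)+g(r)\}$.

\section{Regret Tail Upper Bound}\label{sec:tail}
For $\gamma\in(0,1)$, write $\cD_\gamma(T)=[\log^{1+\gamma}T,\,(1-\gamma)T]$.

\begin{theorem}\label{thm:main}
Suppose that $\cL$ satisfies Assumptions~\ref{ass:1} and~\ref{ass:2} and that Generalized $\KLinf$-UCB is $\cL^K$-optimal. For each $\bnu\in\cL^K$ and $i\in\{2,\dots,K\}$ there is a constant $C$ such that
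\begin{equation}\label{eq:main}
\PP(N_i(T)>x)\le x^{-(i-1)}\qquad\text{for all }T\ge3\text{ and }x\ge C\log T.
\end{equation}
In particular, for every $\gamma\in(0,1)$,
\begin{equation}\label{eq:asymp}
\limsup_{T\to\infty}\ \sup_{x\in\cD_\gamma(T)}\frac{\log\PP(N_i(T)>x)}{\log x}\le-(i-1).
\end{equation}
\end{theorem}

Theorem~4.5 of \citet{PA26} is \eqref{eq:asymp} with an infimum over $x$ in place of the supremum, so it follows at once. (The case $i=1$ is trivial.)

\medskip
\noindent\textit{Proof Outline:} Consider the round in which arm $i$ receives pull number $n+1$. If its index exceeds $\theta$, its first $n$ rewards are atypical, and Assumption~\ref{ass:2} makes this exponentially unlikely. If not, all $i-1$ better arms are underestimated at a time $t\ge n$. By Assumption~\ref{ass:1}, each of their independent reward stacks allows this with probability at most $1/(n\log^2n)$. The details are in Appendix~\ref{app:main}.

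\medskip
\noindent\textbf{Comparison with the original proof.} The comparison of indices with a fixed level, and the independence of the reward stacks, are also the basis of the proof of \citet[Appendix~A.4]{PA26}. We show that these two ideas suffice.
\begin{itemize}
\item Their proof follows the better arms over two time windows, $(x_T,x_T^{C_\nu}]$ and $(x_T^{C_\nu},T]$, where $x_T=\log^{1+\gamma}T$ and $C_\nu$ is an auxiliary constant. Each window has its own family of events. We use one round and one event per arm, for any $K$.
\item Their application of Assumption~\ref{ass:2} has a parameter $d$ that varies with $T$ and tends to $\KLinf(\nu_i,\theta)$, which need not be below $d_0$. We fix one admissible $d$, so that none of our exceptional events depends on $T$.
\item They take logarithmic limits at $x_T$ and then invoke a lemma of \citet{FG24} to pass to $\cD_\gamma(T)$. Our inequality already holds at each $x$, so neither step occurs. This is also why we obtain a supremum in \eqref{eq:asymp}.
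\end{itemize}

\section{Tight Regret Tail Characterization for Bounded Support Models}\label{sec:bounded}
Let $\cX\subset\mathbb R$ be compact, with at least two points, and let $\cL_\cX$ be the class of all distributions on $\cX$. After an increasing affine change of the rewards, which preserves the order of the indices, we may assume $\min\cX=0$ and $\max\cX=1$. A finite $\cX$ gives the finitely supported model, and $\cX=[0,1]$ gives the bounded support model.

For a reward $X$ and $y\in[0,1)$, put $Z_y=(1-X)/(1-y)$. Fix $i\ge2$. For $j<i$, the continuous function $p\mapsto\EE_{\nu_j}[Z_{\mu_i}^p]$ is less than $1$ at $p=1$. Let
\begin{equation}\label{eq:root}
p_j=\inf\bigl\{p>1:\ \EE_{\nu_j}[Z_{\mu_i}^p]=1\bigr\}\in(1,\infty],
\end{equation}
where $\inf\emptyset=\infty$.

\begin{theorem}\label{thm:bounded}
Run the algorithm for $\cL=\cL_\cX$ with any nondecreasing $h$ satisfying $h(t)\sim\log t$ and any $g$ satisfying $0\le g(n)=o(n)$. For $\bnu\in\cL_\cX^K$, $i\ge2$ and $\gamma\in(0,1)$,
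\[
\frac{\log\PP(N_i(T)>x)}{\log x}\longrightarrow-\sum_{j=1}^{i-1}p_j
\]
as $T\to\infty$, uniformly in $x\in\cD_\gamma(T)$. Moreover,
\begin{equation}\label{eq:ratio}
p_j=\inf_{\eta\in\cL_\cX:\ m(\eta)<\mu_i}\frac{\KL(\eta,\nu_j)}{\KLinf(\eta,\mu_i)}.
\end{equation}
\end{theorem}

Taking $\cX$ finite, $h(t)=\log t+\log\log t$ and $g=0$ gives Theorem~5.1 of \citet{PA26}. Taking $\cX=[0,1]$ replaces the bound $-(i-1)$ of their Corollary~4.7 by the exact exponent. For Bernoulli arms with means in $(0,1)$, \eqref{eq:root} gives $p_j=\log(1-\mu_j)/\log(1-\mu_i)$, in agreement with \citet{FG24}.

\medskip
\noindent\textit{Proof Outline:} The upper bound repeats the proof of Theorem~\ref{thm:main}. The rate $e^{-u}$ in Assumption~\ref{ass:1} improves to a constant times $e^{-qu}$, for any $q<p_j$, by Doob's inequality for U-statistics. For the lower bound, we tilt the first $O(\log x)$ rewards of each better arm by $Z_{\mu_i}^{p_j}$, which stops that arm from being pulled. The details are in Appendix~\ref{app:bounded}.

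\section{Conclusion, Limitations and Future Works}
The regret tail bound for Generalized $\KLinf$-UCB follows from the decision made in one round, with each better arm contributing one factor $1/x$. For bounded rewards the exact factor is $x^{-p_j+o(1)}$. The constant $C$ in Theorem~\ref{thm:main} depends on the instance and on the constants in the two assumptions, and we have not optimized it. Theorem~\ref{thm:bounded} uses the one-dimensional dual form of $\KLinf$ for bounded rewards. We do not determine the exact exponent for moment-bounded rewards or for a general class $\cL$.

\appendix
\section{Appendix}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Take $\theta$ from \eqref{eq:level}. Apply Assumption~\ref{ass:2} to $\nu_i$ at level $\theta$, with one $d\in(0,d_0)$ small enough that $\varepsilon:=\KLinf(\nu_i,\theta)-d>0$, and put $c=c_{\nu_i}d^2$. For an integer $n\ge3$, define
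\begin{align*}
E&=\bigl\{\KLinf(\hat\nu_{i,n},\theta)\le\varepsilon\bigr\},\\
F_j&=\bigl\{\exists r\ge1:\ r\KLinf(\hat\nu_{j,r},\mu_j)\ge h(n)+g(r)\bigr\},\qquad j<i.
\end{align*}

\noindent\textbf{The deciding round:} We claim that
\begin{equation}\label{eq:incl}
\{N_i(T)>n\}\subseteq E\cup\bigcap_{j<i}F_j\qquad\text{whenever }h(T)+g(n)\le\varepsilon n.
\end{equation}
Suppose that arm $i$ receives pull number $n+1$ in round $t+1\le T$. Then $N_i(t)=n\le t$, and $U_i(t)$ is the largest index. If $U_i(t)>\theta$, then \eqref{eq:high} and $h(t)\le h(T)$ give $E$. Otherwise $U_j(t)\le\theta<\mu_j$ for every $j<i$, and \eqref{eq:low} and $h(t)\ge h(n)$ give $F_j$.

\medskip
\noindent\textbf{Controlling $E$ and $F_j$:} Assumption~\ref{ass:2} says that $\PP(E)\le e^{-cn}$. Assumption~\ref{ass:1} says that $\PP(F_j)\le e^{-h(n)}=1/(n\log^2n)$. The events $F_j$ depend on different reward stacks, so they are independent. Under the condition in \eqref{eq:incl}, therefore,
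\begin{equation}\label{eq:finite}
\PP(N_i(T)>n)\le e^{-cn}+(n\log^2n)^{-(i-1)}.
\end{equation}

Now let $T\ge3$, $x\ge C\log T$ and $n=\lfloor x\rfloor$, so that $n\ge(C-1)\log T\ge C-1$. Since $h(T)\le3\log T$ and $g(n)=o(n)$, a sufficiently large $C$ ensures that the condition in \eqref{eq:incl} holds. It also ensures that the right side of \eqref{eq:finite} is at most $(n+1)^{-(i-1)}\le x^{-(i-1)}$. This proves \eqref{eq:main}. Finally, \eqref{eq:asymp} follows because $\log^{1+\gamma}T\ge C\log T$ for large $T$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:bounded}}\label{app:bounded}
We use the duality formula of \citet{HT10}: for the class of all distributions on $[0,1]$, any $\eta$ in that class and $y\in(0,1)$,
\begin{equation}\label{eq:dual}
\KLinf(\eta,y)=\max_{0\le\lambda\le1}\EE_\eta\bigl[\log(1-\lambda+\lambda Z_y)\bigr].
\end{equation}
It remains valid for the class $\cL_\cX$ and $\eta\in\cL_\cX$. Indeed, moving to $1$ all the mass that $\eta'$ puts outside $\cX$ neither lowers $m(\eta')$ nor raises $\KL(\eta,\eta')$.

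Pinsker's inequality gives $\KLinf(\eta,\theta)\ge2(\theta-m(\eta))_+^2$. With Hoeffding's inequality, this shows that whenever $\Delta=\theta-\mu_a>0$,
\begin{equation}\label{eq:hoeff}
\PP\bigl(\KLinf(\hat\nu_{a,n},\theta)\le\Delta^2/2\bigr)\le\PP\bigl(m(\hat\nu_{a,n})\ge\mu_a+\Delta/2\bigr)\le e^{-n\Delta^2/2}.
\end{equation}
This bound takes the place of Assumption~\ref{ass:2}. The next lemma takes the place of Assumption~\ref{ass:1}.

\begin{lemma}\label{lem:doob}
Let $y\in(0,1)$ and $q\ge1$ satisfy $\rho:=\EE_{\nu_a}[Z_y^q]<1$. For every $u>0$,
\[
\PP\bigl(\exists r\ge1:\ r\KLinf(\hat\nu_{a,r},y)\ge u\bigr)\le\frac{\rho}{1-\rho}\,e^{-qu}.
\]
\end{lemma}

\begin{proof}
Put $W_s=(1-X_{a,s})/(1-y)$. Let $V_{r,k}$ be the average of $\prod_{s\in I}W_s$ over the $k$-element subsets $I$ of $\{1,\dots,r\}$. By \eqref{eq:dual}, and after expanding the product,
\[
e^{r\KLinf(\hat\nu_{a,r},y)}=\max_{\lambda}\prod_{s=1}^r(1-\lambda+\lambda W_s)
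=\max_{\lambda}\sum_{k=0}^r\binom rk\lambda^k(1-\lambda)^{r-k}V_{r,k}\le\max_{0\le k\le r}V_{r,k}.
\]
Since $V_{r,0}=1<e^u$, the event in the lemma forces $V_{r,k}\ge e^u$ for some $r\ge k\ge1$.

By symmetry, $V_{r,k}$ is the conditional expectation of $W_1\cdots W_k$ given the multiset $\{W_1,\dots,W_r\}$ and $W_{r+1},W_{r+2},\dots$. These $\sigma$-fields decrease in $r$, so $(V_{r,k})_{r\ge k}$ is a nonnegative reverse martingale. Doob's maximal inequality for its $q$-th power gives
\[
\PP(\exists r\ge k:\ V_{r,k}\ge e^u)\le e^{-qu}\,\EE[(W_1\cdots W_k)^q]=e^{-qu}\rho^k.
\]
Summing over $k\ge1$ proves the lemma.
\end{proof}

\noindent\textbf{Upper bound:} Fix $q_j\in[1,p_j)$ for $j<i$. Choose $\mu_i<\theta<y<1$, with $y$ so close to $\mu_i$ that $\rho_j:=\EE_{\nu_j}[Z_y^{q_j}]<1$ for all $j<i$, and put $\varepsilon=(\theta-\mu_i)^2/2$. The proof of \eqref{eq:incl} used only that $h$ is nondecreasing and that $\mu_j>\theta$. Hence \eqref{eq:incl} holds with $y$ in place of $\mu_j$ in $F_j$.

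For large $T$, the condition in \eqref{eq:incl} is met by $n=\lfloor x\rfloor$ for all $x\in\cD_\gamma(T)$. By \eqref{eq:hoeff}, Lemma~\ref{lem:doob} and $g\ge0$,
\[
\PP(N_i(T)>x)\le e^{-\varepsilon n}+\prod_{j<i}\frac{\rho_j}{1-\rho_j}\,e^{-q_jh(n)}\le x^{-\sum_{j<i}q_j+o(1)},
\]
uniformly in $x\in\cD_\gamma(T)$. Letting $q_j\uparrow p_j$ gives the upper bound.

\medskip
\noindent\textbf{Identifying the exponent:} Write $Z=Z_{\mu_i}$. If $\mu_i=0$, both sides of \eqref{eq:ratio} are infinite, so assume $\mu_i>0$. The denominators in \eqref{eq:ratio} are then positive and finite. For $1\le q<p_j$ and $\lambda\in[0,1]$, convexity gives $\EE_{\nu_j}[(1-\lambda+\lambda Z)^q]\le1$. The Donsker--Varadhan inequality $\EE_\eta[\log\psi]\le\KL(\eta,\nu_j)+\log\EE_{\nu_j}[\psi]$, applied to $\psi=(1-\lambda+\lambda Z)^q$, and \eqref{eq:dual} then give $q\KLinf(\eta,\mu_i)\le\KL(\eta,\nu_j)$. Thus the infimum in \eqref{eq:ratio} is at least $p_j$.

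If $p_j<\infty$, then $d\eta_j=Z^{p_j}d\nu_j$ defines a member of $\cL_\cX$. It differs from $\nu_j$ because $\EE_{\nu_j}[Z]<1$. Since $Z^{p_j}|\log Z|$ is bounded, $\ell_j:=\EE_{\eta_j}[\log Z]$ is finite, and
\[
0<\KL(\eta_j,\nu_j)=p_j\ell_j\le p_j\KLinf(\eta_j,\mu_i)
\]
by \eqref{eq:dual} with $\lambda=1$. In particular $m(\eta_j)<\mu_i$, and \eqref{eq:ratio} follows.

\medskip
\noindent\textbf{Lower bound:} If some $p_j$ is infinite, there is nothing left to prove. Otherwise, fix $0<\delta<\min_j\ell_j/3$ and define $\theta<\mu_i$ by $1-\theta=e^\delta(1-\mu_i)$, so that $Z_\theta=e^{-\delta}Z$. Take $\delta$ small enough that $\theta>0$ and $\theta>\mu_a$ for all $a>i$, and fix $y\in(\theta,\mu_i)$.

For $x\in\cD_\gamma(T)$, let $S=\lceil x/(1-\gamma)\rceil$. Then $S\le T$, and $S\to\infty$ uniformly in $x$. Put
\[
n_j=\Bigl\lceil\frac{\log S}{\ell_j-3\delta}\Bigr\rceil\ \ (j<i),\qquad n_a=\lceil\sqrt S\,\rceil\ \ (a>i),\qquad n_*=\min_{a\ne i}n_a,
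\]
and consider the $K$ independent events
\begin{align*}
G_a&=\bigl\{n_a\KLinf(\hat\nu_{a,n_a},\theta)>h(S)+g(n_a)\bigr\},\qquad a\ne i,\\
G_i&=\bigl\{r\KLinf(\hat\nu_{i,r},y)<h(n_*)\text{ for all }r\ge1\bigr\}.
\end{align*}
Suppose that they all occur. If $a\ne i$, $K\le t<S$ and $N_a(t)=n_a$, then $t\ge n_*$, and \eqref{eq:high} and \eqref{eq:low} give $U_a(t)\le\theta<y\le U_i(t)$. So arm $a$ is not pulled next. It follows that $N_a(S)\le n_a$ for all $a\ne i$, and for large $S$,
\[
N_i(T)\ge S-\sum_{a\ne i}n_a>(1-\gamma)S\ge x.
\]

Lemma~\ref{lem:doob} with $q=1$ gives $\PP(G_i)\to1$, and \eqref{eq:hoeff} gives $\PP(G_a)\to1$ for $a>i$. For $j<i$, let $L_j$ be the sum of $\log Z$ over the first $n_j$ rewards of arm $j$. On the event $\{|L_j-n_j\ell_j|\le\delta n_j\}$, formula \eqref{eq:dual} with $\lambda=1$ gives, for large $S$,
\[
n_j\KLinf(\hat\nu_{j,n_j},\theta)\ge n_j(\ell_j-2\delta)\ge\log S+\delta n_j>h(S)+g(n_j).
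\]
So this event implies $G_j$. When the rewards have law $\eta_j$, its probability tends to $1$ by the law of large numbers. On it, the likelihood ratio of $\nu_j^{\otimes n_j}$ to $\eta_j^{\otimes n_j}$ is $e^{-p_jL_j}$. Hence $\PP(G_j)\ge\frac12e^{-p_jn_j(\ell_j+\delta)}$ for large $S$. Multiplying the $K$ probabilities and using $\log S=\log x+O(1)$, we obtain
\[
\liminf_{T\to\infty}\ \inf_{x\in\cD_\gamma(T)}\frac{\log\PP(N_i(T)>x)}{\log x}\ge-\sum_{j<i}p_j\,\frac{\ell_j+\delta}{\ell_j-3\delta}.
\]
Letting $\delta\downarrow0$ completes the proof. \hfill$\Box$

\section{Relevant literature}\label{app:lit}
The benchmark in Definition~\ref{def:opt} comes from \citet{LR85} and \citet{BK96}. The index was analyzed by \citet{CGMMS13} for finite supports, and by \citet{AJK21} for bounded and moment-bounded rewards. Assumptions~\ref{ass:1} and~\ref{ass:2} abstract two inequalities proved in the latter paper.

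Bounding the tail of a pull count by comparing indices with a fixed level goes back at least to \citet{AMS09}, who obtained finite-time polynomial tails for a UCB algorithm. \citet{FG24} found the exponent given by the ratios in \eqref{eq:ratio} and proved that KL-UCB attains it in exponential families. They also observed that Markov's inequality gives the exponent $-1$ for deviations of order $T$. The scenario in our lower bound, in which the better arms are unlucky in their first few pulls, is the one they identified. The closest work is \citet{PA26}. The general theorem, its finite-support refinement and the product bound over the better arms' stacks are all in their paper. Our proof of Theorem~\ref{thm:main} is a simplification of theirs and adds no new probabilistic input. \citet{GSA26} have since proved finite-time tail bounds for a different algorithm, based on forced exploration.

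In Lemma~\ref{lem:doob}, the bound on the optimized product by elementary symmetric means is taken from \citet{MRSWW26}. They use it to combine e-values, and the statistic itself was studied earlier by \citet{Gaffke05} among others. The reverse-martingale property of U-statistics is classical \citep{Berk66}. We combine the two to get a bound that is uniform in the sample size and has exponent $q$. The root \eqref{eq:root} and the tilt by $Z^{p_j}$ are the Cram\'er--Lundberg construction from ruin theory, which \citet{ZLW26} apply to greedy bandit policies.

\end{document}
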